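# A short proof of the Bahadur superiority of the signed Wald test for intersections of one-sided null-hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a closed testing procedure depends on the tests chosen for its intersection hypotheses. For two one-sided hypotheses, Pipper, Nordland and Holst (2025) showed that the signed Wald test is at least as Bahadur efficient as the minimum p-value test, with a relative efficiency of up to $2/(1+\rho)$ at correlation $\rho$. We give a short and self-contained proof. It rests on one chain of inequalities, which orders the two statistics and places both between a normal variable and a chi variable. Neither null distribution has to be calculated. The argument therefore applies unchanged to any number of hypotheses.

## 1 Introduction

A confirmatory clinical trial usually evaluates a treatment on several endpoints, each with its own one-sided null-hypothesis. The closure principle (Marcus et al., 1976) controls the family-wise error rate in such a trial, provided that a valid test is supplied for every intersection of the hypotheses. The choice of these tests affects how many patients the trial needs.

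A common choice is to reject when the smallest marginal p-value is small (Bretz et al., 2011). Another is to reject when the estimated effects are far from the null region in the Mahalanobis metric (Robertson et al., 1988; Silvapulle, 1992). Holst et al. (2025) and Pipper et al. (2025) combine the second approach with a covariance matrix estimated from influence functions, and call the result the signed Wald test.

The main theoretical result of Pipper et al. (2025, Section 3.2) compares these tests for two hypotheses. It gives both Bahadur slopes and shows that their ratio rises from $1$ to $2/(1+\rho)$ as the smaller standardized effect approaches the larger. The derivation obtains the null distribution of the Wald statistic from planar projections and uses a closed form of the statistic. It then invokes one lemma of Rogers (1988) for the Wald test and adapts a second for the minimum p-value test. The passage from slopes to sample sizes is also cited from that paper, which we know only through their account.

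In this paper we replace these steps by the chain of inequalities (5) below. Its outer terms determine both slopes at once, and its middle inequality is the desired comparison. The explicit efficiency for two hypotheses then takes a few lines. We use no results on Bahadur efficiency or on chi-bar-square distributions.

The ingredients are classical. Reading a slope from a Gaussian-type tail and a probability limit goes back to Bahadur (1960), and Geweke (1981) develops this method for econometric tests. Covariance-free bounds for the tail of a one-sided Wald statistic, sharper than those needed here, are due to Perlman (1969) and Kodde and Palm (1986). The link between slopes and sample sizes is Bahadur's (1967); see also van der Vaart (1998, Chapter 14). Our contribution is to observe that a single crude bound serves both tests and also yields their comparison.

Section 2 defines the tests and their p-values. Section 3 proves the result for two hypotheses, and Section 4 records what the same proof gives in general. Section 5 discusses its scope.

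## 2 Setup and notation

We work under the assumptions of Pipper et al. (2025). The effects $\theta=(\theta_1,\ldots,\theta_J)$ and their asymptotic covariance matrix have estimators satisfying
$$
\sqrt n\,(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,\Sigma),\qquad \hat\Sigma\overset{P}{\to}\Sigma,
$$
with $\Sigma$ positive definite. The intersection hypothesis is $\theta\le\delta$ for given margins $\delta$, where inequalities between vectors hold coordinatewise. Let $\hat R$ and $R$ be the correlation matrices of $\hat\Sigma$ and $\Sigma$, and define the vectors $Z_n$ and $z$ by
$$
Z_{n,j}=\frac{\hat\theta_j-\delta_j}{\sqrt{\hat\Sigma_{jj}}},\qquad z_j=\frac{\theta_j-\delta_j}{\sqrt{\Sigma_{jj}}}.
$$
Then $(Z_n,\hat R)\overset{P}{\to}(z,R)$.

For a positive definite correlation matrix $C$, write $\|v\|_C^2=v^\top C^{-1}v$ and put
$$
M(x)=\max_j x_j,\qquad D(x,C)=\min_{v\ge x}\|v\|_C. \tag{1}
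$$
The minimum p-value is $1-\Phi\{\sqrt n\,M(Z_n)\}$, where $\Phi$ is the standard normal distribution function. The signed Wald statistic is
$$
SW_n=\inf_{\vartheta\le\delta}\,n\,(\hat\theta-\vartheta)^\top\hat\Sigma^{-1}(\hat\theta-\vartheta)=n\,D(Z_n,\hat R)^2, \tag{2}
$$
as the substitution $v_j=(\hat\theta_j-\vartheta_j)/\sqrt{\hat\Sigma_{jj}}$ shows.

Let $T$ stand for either $D$ or $M$, with $M(x,C)=M(x)$. As in Pipper et al. (2025), each test is calibrated by the Gaussian limit at $\theta=\delta$, with the estimated correlation plugged in. Its p-value is thus
$$
p_{n,T}=\pi_T\{\sqrt n\,T(Z_n,\hat R),\hat R\},\qquad \pi_T(t,C)=P\{T(G,C)\ge t\},\quad G\sim\mathcal N(0,C). \tag{3}
$$
We set $p_{n,T}=1$ if $\hat\Sigma$ is singular, an event whose probability tends to zero.

Fix a power $\beta\in(0,1)$ and an alternative, so that $M(z)>0$. The Bahadur slope $d_T$ is the limit in probability of $-2n^{-1}\log p_{n,T}$. With $N_T(\alpha)$ denoting the smallest $n$ for which $P(p_{n,T}\le\alpha)\ge\beta$, the relative efficiency of the signed Wald test is
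$$
BRE=\lim_{\alpha\to0}\frac{N_M(\alpha)}{N_D(\alpha)}.
$$

## 3 Large sample properties for two one-sided hypotheses

We leave $J$ unspecified until the final calculation, since nothing before it depends on the number of hypotheses.

### 3.1 Asymptotic behavior of the p-values

Let $c_j$ be the $j$th column of $C$. Since $c_j^\top C^{-1}v=v_j$ and $\|c_j\|_C=1$, expanding the square gives
$$
\|v\|_C^2=v_j^2+\|v-v_jc_j\|_C^2. \tag{4}
$$
Every $v\ge x$ therefore has $\|v\|_C\ge v_j\ge x_j$ for all $j$. Moreover, $v=x$ is admissible in (1). Hence
$$
x_1\le M(x)\le D(x,C)\le\|x\|_C. \tag{5}
$$

At $x=G$, the left end of (5) is standard normal and the square of the right end is $\chi^2_J$. For both tests, every $C$ and every $t\ge0$, it follows that
$$
\tfrac12P(\chi_1^2\ge t^2)\le\pi_T(t,C)\le P(\chi_J^2\ge t^2).
$$
In particular the p-values are positive. By l'Hôpital's rule, $P(\chi^2_k\ge y)$ is asymptotic as $y\to\infty$ to twice the density, that is, to a constant times $y^{k/2-1}e^{-y/2}$. The logarithms of both bounds are thus asymptotic to $-t^2/2$, and
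$$
\frac{-2\log\pi_T(t,C)}{t^2}\to1\qquad\text{as }t\to\infty,\text{ uniformly in }C. \tag{6}
$$

The function $D(x,C)$ is the $\|\cdot\|_C$-distance from $x$ to the nonpositive orthant, so it is $1$-Lipschitz in $x$ for that norm. A small change in $C$ changes the norm, and hence the distance, by a factor uniformly close to one. Thus $D$ is jointly continuous, as is $M$, and
$$
T(Z_n,\hat R)\overset{P}{\to}T(z,R)\ge M(z)>0.
$$
We may therefore take $t=\sqrt n\,T(Z_n,\hat R)$ and $C=\hat R$ in (6). This gives $-2n^{-1}\log p_{n,T}\overset{P}{\to}T(z,R)^2$. Using (5) once more, we conclude that
$$
d_D=D(z,R)^2\ \ge\ M(z)^2=d_M. \tag{7}
$$

### 3.2 Bahadur relative efficiency

To turn slopes into sample sizes, let $q_n$ be the largest $y$ with $P(-2\log p_{n,T}\ge y)\ge\beta$. It exists because $-2\log p_{n,T}$ is finite and its tail probability is left-continuous in $y$. Convergence in probability to $d_T$ gives $q_n/n\to d_T>0$.

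Now $N=N_T(\alpha)$ is the first $n$ with $q_n\ge-2\log\alpha$. It is finite since $q_n\to\infty$, and it tends to infinity as $\alpha\to0$ since each $q_n$ is finite. Dividing
$$
q_{N-1}<-2\log\alpha\le q_N
$$
by $N$ shows that $N_T(\alpha)\sim-2\log\alpha/d_T$. Consequently,
$$
BRE=\frac{d_D}{d_M}=\frac{D(z,R)^2}{M(z)^2}\ge1. \tag{8}
$$

It remains to evaluate (8) for $J=2$. Label the hypotheses so that $z_1\ge z_2$, and put $\rho=R_{12}$ and $s=z_2/z_1\le1$.

If $s\le\rho$, the vector $v=z_1(1,\rho)^\top$ satisfies $v\ge z$ and has norm $z_1$. By (5), $D(z,R)=z_1$.

If $\rho<s\le1$, then $|s|\le1$, so
$$
R^{-1}z=\frac{z_1}{1-\rho^2}\,(1-\rho s,\ s-\rho)^\top\ge0.
$$
For $h\ge0$ we then have $\|z+h\|_R^2=\|z\|_R^2+2h^\top R^{-1}z+\|h\|_R^2\ge\|z\|_R^2$. The minimum in (1) is therefore attained at $v=z$, and (4) gives $D(z,R)^2=z_1^2+(z_2-\rho z_1)^2/(1-\rho^2)$.

Writing $a_+=\max(a,0)$, we have proved the following.

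**Theorem** (Pipper et al., 2025). *Let $J=2$, and consider an alternative with standardized effects $z_{\min}\le z_{\max}$, $z_{\max}>0$, and correlation $\rho\in(-1,1)$. The slopes of the minimum p-value test and the signed Wald test are*
$$
d_M=z_{\max}^2,\qquad d_D=z_{\max}^2+\frac{(z_{\min}-\rho z_{\max})_+^2}{1-\rho^2}.
$$
*For every power $\beta\in(0,1)$,*
$$
BRE=1+\frac{(z_{\min}/z_{\max}-\rho)_+^2}{1-\rho^2}.
$$
*This equals $1$ for $z_{\min}\le\rho z_{\max}$, and increases strictly to $2/(1+\rho)$ as $z_{\min}$ rises from $\rho z_{\max}$ to $z_{\max}$.*

The expression for $d_D$ is a rearrangement of their equation (9), because
$$
(z_{\max}-z_{\min})^2+2(1-\rho)z_{\min}z_{\max}=(1-\rho^2)z_{\max}^2+(z_{\min}-\rho z_{\max})^2.
$$

## 4 Large sample properties for any number of hypotheses

The slopes (7) and the comparison (8) have already been proved for every $J$. We now locate the alternatives with no gain and with the largest gain.

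Choose $j$ with $z_j=M(z)$, and let $r_j$ be the $j$th column of $R$. By (4), a vector $v\ge z$ has norm $z_j$ exactly when $v=z_jr_j$. Hence
$$
BRE=1\quad\Longleftrightarrow\quad z_k\le R_{kj}\,z_j\ \text{ for all }k.
$$
In other words, the signed Wald test is strictly better as soon as some standardized effect exceeds its linear prediction from the largest one.

By (1), $D$ is nondecreasing and positively homogeneous in $x$. Since $z\le M(z)\mathbf 1$, where $\mathbf 1$ is the vector of ones,
$$
BRE\le D(\mathbf 1,R)^2,
$$
with equality when all standardized effects coincide. If all correlations equal $\rho$, then $R^{-1}\mathbf 1=\mathbf 1/\{1+(J-1)\rho\}\ge0$. The expansion in Section 3.2 then shows that the largest efficiency is $J/\{1+(J-1)\rho\}$.

Monotonicity also recovers the null limit behind the calibration (3), including the weighted version in Pipper et al. (2025). For a diagonal matrix $W$ of positive weights, their statistic $SW_{n,w}$ replaces $\hat\Sigma^{-1}$ by $W\hat\Sigma^{-1}W$ in (2). It thus equals $D(\sqrt n\,WZ_n,\hat R)^2$. Put $X_{n,j}=\sqrt n\,(\hat\theta_j-\theta_j)/\sqrt{\hat\Sigma_{jj}}$. Under the null-hypothesis $\sqrt n\,Z_n\le X_n$, with equality at $\theta=\delta$. By continuous mapping,
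$$
SW_{n,w}\le D(WX_n,\hat R)^2\rightsquigarrow D(WG,R)^2,\qquad G\sim\mathcal N(0,R), \tag{9}
$$
where the inequality is an equality at $\theta=\delta$. So $\theta=\delta$ is asymptotically least favorable for a given $R$, and the limit there is their equation (12) on the standardized scale. The same argument applies to $M$.

## 5 Discussion

Bahadur slopes depend only on the leading term of a log tail probability. The mixture weights in the null distribution of the Wald statistic do not affect that term, and neither does the joint distribution of the marginal p-values. This is why the bounds in (5) suffice. For the same reason, the results are unchanged if the minimum p-value is calibrated by Bonferroni's inequality, since (6) also holds for $\min[1,J\{1-\Phi(t)\}]$.

Like those of Pipper et al. (2025), our slopes refer to p-values computed from the Gaussian limit, and $\alpha$ is the nominal level. Such slopes are usually called approximate (Bahadur, 1960; Geweke, 1981). They are exact when $\hat\theta$ is exactly $\mathcal N(\theta,\Sigma/n)$ and $\hat\Sigma=\Sigma$ is known, because the limit in (9) is then an equality in distribution. In general they need not be: already for one normal mean with unknown variance, the exact slope of the $t$-test is $\log(1+z^2)$ rather than $z^2$.

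Finally, the comparison concerns a single intersection hypothesis as the level tends to zero. It does not order the powers of the two tests, or of the resulting closed procedures, at a fixed level. For such settings we refer to the simulations of Pipper et al. (2025).

## References

Bahadur, R. R. (1960). Stochastic comparison of tests. *Annals of Mathematical Statistics*, 31:276–295.

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. *Annals of Mathematical Statistics*, 38:303–324.

Bretz, F., Posch, M., Glimm, E., Klinglmueller, F., Maurer, W., and Rohmeyer, K. (2011). Graphical approaches for multiple comparison procedures using weighted Bonferroni, Simes, or parametric tests. *Biometrical Journal*, 53:894–913.

Geweke, J. (1981). The approximate slopes of econometric tests. *Econometrica*, 49:1427–1442.

Holst, K. K., Nordland, A., Furberg, J. F., Damgaard, L. H., and Pipper, C. B. (2025). A framework for joint assessment of a terminal event and a score existing only in the absence of the terminal event. arXiv:2502.03942.

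Kodde, D. A. and Palm, F. C. (1986). Wald criteria for jointly testing equality and inequality restrictions. *Econometrica*, 54:1243–1248.

Marcus, R., Peritz, E., and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika*, 63:655–660.

Perlman, M. D. (1969). One-sided testing problems in multivariate analysis. *Annals of Mathematical Statistics*, 40:549–567.

Pipper, C. B., Nordland, A., and Holst, K. K. (2025). A general approach to construct powerful tests for intersections of one-sided null-hypotheses based on influence functions. arXiv:2511.07096.

Robertson, T., Wright, F. T., and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Rogers (1988). As cited in Pipper et al. (2025), Section 3.2.

Silvapulle, M. J. (1992). Robust Wald-type tests of one-sided hypotheses in the linear model. *Journal of the American Statistical Association*, 87:156–161.

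van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
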